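# Elementary proofs for the unquenched resolvent in matrix models of QCD at nonzero chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** At nonzero chemical potential the Dirac resolvent $G(z)$, averaged with a fermion determinant of mass $m$, can diverge in the thermodynamic limit although $G(m)$ converges. Halasz, Jackson and Verbaarschot derived this for one flavor in a one-dimensional $U(1)$ model. We obtain their exact result from an algebraic identity and a geometric series. For their random matrix model with real $m,\mu>0$, we prove without Grassmann variables or special functions that $G(m)$ converges away from a first-order transition. Their evidence for divergence in that model was numerical. We prove it for local integrals of $|G|$, with one flavor and odd block size. Here $m\ge0$ must lie inside the quenched eigenvalue domain and off the transition, and in the broken phase if $m=0$.

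## 1. Introduction

Lattice simulations of QCD at finite baryon density are obstructed by the phase of the fermion determinant. Dropping the determinant gives unphysical results [1]. This failure was explained in two solvable models, the one-dimensional $U(1)$ model of Gibbs [2] and the random matrix model of Stephanov [3]. The Dirac operator of the latter is

$$D=\begin{pmatrix}0&iW+\mu\\ iW^\dagger+\mu&0\end{pmatrix},\tag{1}$$

where $W$ is a complex $n\times n$ matrix with Gaussian weight $\exp(-n\,{\rm Tr}\,WW^\dagger)$.

Halasz, Jackson and Verbaarschot [4] studied the resolvent $G(z)$ in both models, with a valence mass $z$ that may differ from the sea mass $m$. Their main result is that the thermodynamic limit exists at $z=m$, but can fail to exist at $z\neq m$ inside the domain of eigenvalues. We prove it in the following form.

**(A)** In the Gibbs model with $\mu>0$, the quenched and one-flavor resolvents are given by (6) and (8) for every lattice size and every $z$ off the ellipse of eigenvalues. For $m>0$, $G(m)$ converges. If $m$ lies inside that ellipse, $G(z)$ diverges exponentially between it and the confocal ellipse through $m$.

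**(B)** In the model (1) with any number of flavors and $m,\mu>0$, both $G(m)$ and the quark number density converge for $\mu\ne\mu_c(m)$. Their limits (12) jump at $\mu_c(m)$. For one flavor and $m=0$, the zeros of the partition function off the circle $|\mu|=1$ accumulate exactly on the curve (14).

**(C)** In the model (1) with one flavor, let $m\geq0$ lie in the quenched eigenvalue domain (15). Let $\mu\neq\mu_c(m)$, and $\mu<\mu_c(0)$ if $m=0$. Then, for every $x$ in an open interval with endpoint $m$, the integral of $|G|$ over any neighborhood of $x$ grows exponentially along odd $n$.

Statement (A) is the divergence result derived in [4]. That derivation uses a recursion for the determinant and a contour integral of the determinant against the poles of the resolvent. The shortest later treatments we know [5, 6, 7] first find the oscillating unquenched spectral density and then integrate it. We need neither step, because $\det(m-D)-\det(z-D)$ does not depend on the gauge field. The determinant formula behind this is well known [2, 8], and the same fact is implicit in the density of [5, 6]. The analogous subtraction was used in [4] for a $2\times2$ example. The simplification consists in applying it to the Gibbs model at every size.

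Statement (B) was obtained in [3, 4] from Grassmann integrals, a Hubbard–Stratonovich transformation and a saddle point analysis, which in [4] also involves Bessel asymptotics. We replace these by an exchange of two columns of a determinant and a trace inequality. The zeros at nonzero mass, computed numerically in [4, 9], are not treated here.

Statement (C) is a weak form of the divergence that [4] observed numerically, and (A) and (B) do not depend on it. Exponential growth is well understood in Osborn's two-matrix model, which is solvable by orthogonal polynomials [10, 11], and in mean field theory [12]. We know of no earlier proof for (1) at fixed $\mu$.

Section 2 fixes the notation. Statements (A), (B) and (C) are proved in sections 3, 4 and 5, and section 6 contains concluding remarks.

## 2. Generalities

Let $N$ be the size of $D$, so that $N=2n$ in (1). Brackets denote the normalized average without a determinant. For $N_f$ flavors,

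$$Z=\langle{\det}^{N_f}(m-D)\rangle,\qquad G(z)=\frac1{NZ}\Big\langle{\det}^{N_f}(m-D)\,{\rm Tr}\frac1{z-D}\Big\rangle,\tag{2}$$

whenever $Z\ne0$. The quenched resolvent, with $N_f=0$, is written $G_0$. For $N_f\geq 1$ the condensate and the quark number density are

$$G(m)=\frac{\partial_mZ}{NN_fZ},\qquad n_q=\frac{\partial_\mu Z}{NN_fZ}.\tag{3}$$

Let $\xi_k$ be the eigenvalues of $D$. Since $\partial_{\bar z}z^{-1}=\pi\delta^2(z)$, every Lipschitz function $\chi$ of compact support satisfies

$$-\frac1\pi\int G\,\partial_{\bar z}\chi\,d^2z=\frac1{NZ}\Big\langle{\det}^{N_f}(m-D)\sum_k\chi(\xi_k)\Big\rangle .\tag{4}$$

We use Laplace's method only in its crudest form. Let $S$ be real, with $e^S$ continuous and of Gaussian decay. Then any neighborhood of the set of global maxima contributes $e^{n\max S+o(n)}$ to $\int e^{nS}$, and its complement contributes exponentially less.

## 3. The resolvent in the Gibbs model

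In this model $D=T-T^{-1}$, where $T$ is $e^{\mu+i\theta}$ times the antiperiodic shift on $N$ sites. We take $\mu>0$, and $\theta$ is uniformly distributed. The eigenvalues of $T$ are the $N$-th roots of $-w$, where $w=e^{N(\mu+i\theta)}$ is uniform on a circle of radius $e^{N\mu}$.

Let $\lambda_1(z),\lambda_2(z)$ be the roots of $\lambda^2-z\lambda-1$, ordered so that $|\lambda_1|\le1\le|\lambda_2|$. Put $\ell(z)=|\lambda_2(z)|$ and $P(z)=\lambda_1^N+\lambda_2^N$, a polynomial in $z$. From $z-D=(\lambda_2-T)(1-\lambda_1T^{-1})$ we read off

$$\det(z-D)=(\lambda_2^N+w)(1+\lambda_1^N/w)=P(z)+w+(-1)^N/w.\tag{5}$$

Thus $Z=P(m)$ for one flavor. The level curves of $\ell$ are ellipses with foci $\pm2i$, and the eigenvalues lie on the ellipse $\ell=e^\mu$. We take $z$ off this ellipse.

Since $\partial_z\log\lambda_2=-\partial_z\log\lambda_1=1/(\lambda_2-\lambda_1)$, the logarithmic derivative of (5) is

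$$\frac1N{\rm Tr}\frac1{z-D}=\frac1{\lambda_2-\lambda_1}\left[\frac{\lambda_2^N}{\lambda_2^N+w}-\frac{\lambda_1^N}{\lambda_1^N+w}\right].$$

By the geometric series, $\langle A/(A+w)\rangle$ is $1$ for $|A|>|w|$ and $0$ for $|A|<|w|$. Therefore

$$G_0(z)=\begin{cases}1/(\lambda_2-\lambda_1),&\ell(z)>e^\mu,\\ 0,&\ell(z)<e^\mu.\end{cases}\tag{6}$$

Here and below the points $z=\pm2i$ are included by continuity.

No further integral is needed for one flavor. By (5),

$$\det(m-D)=\det(z-D)+P(m)-P(z),\qquad \det(z-D)\,{\rm Tr}\frac1{z-D}=P'(z).$$

Substitution in (2) gives

$$P(m)\,G(z)=\frac{P'(z)}N+\big[P(m)-P(z)\big]G_0(z).\tag{7}$$

With $P'(z)/N=(\lambda_2^N-\lambda_1^N)/(\lambda_2-\lambda_1)$, this is the formula of [4]. For every complex $m$ with $P(m)\neq0$,

$$G(z)=\frac1{\lambda_2(z)-\lambda_1(z)}\times\begin{cases}1-2\lambda_1^N(z)/P(m),&\ell(z)>e^\mu,\\[1mm] \big[\lambda_2^N(z)-\lambda_1^N(z)\big]/P(m),&\ell(z)<e^\mu.\end{cases}\tag{8}$$

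Now let $N\to\infty$ at fixed $m\ge0$, with $N$ even if $m=0$. Then $P(m)/\ell(m)^N$ tends to $1$ for $m>0$ and equals $2$ for $m=0$. We read off the following.

- For $\ell(m)<\ell(z)<e^\mu$, the modulus $|G(z)|$ grows as a nonzero constant times $(\ell(z)/\ell(m))^N$. On the positive real axis this region is $m<z<2\sinh\mu$. For $z=is$ it is $\sqrt{m^2+4}<|s|<2\cosh\mu$.
- For $\ell(z)>e^\mu$ we have $G(z)\to G_0(z)$, because $|\lambda_1|<1$.
- For $\ell(z)<\min(\ell(m),e^\mu)$ we have $G(z)\to0=G_0(z)$, because $|P'(z)/N|\le N\ell(z)^{N-1}$.
- At $z=m>0$, (3) gives $G(m)=P'(m)/(NP(m))\to(m^2+4)^{-1/2}$ for every $\mu$.

In particular, the limits $z\to m$ and $N\to\infty$ do not commute for $0<m<2\sinh\mu$. This proves (A).

## 4. Random matrix model

We first reduce averages over $W$ to integrals over a small matrix, in a form that also serves section 5. Let $W$ be a square matrix of any size, with independent complex Gaussian entries of variance $1/n$. Let $Q={\rm diag}(q_j)$ have the same size. Let $M={\rm diag}(m_f)$ and $B={\rm diag}(B_f)$ be $k\times k$, with $m_f\in\mathbb C$ and $B_f=\pm1$. Then

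$$\Big\langle\prod_{f}\det\begin{pmatrix}m_f&iW+\mu B_fQ\\ iW^\dagger+\mu B_fQ&m_f\end{pmatrix}\Big\rangle=\Big(\frac n\pi\Big)^{k^2}\!\int d\sigma\,e^{-n{\rm Tr}(\sigma-M)(\sigma^\dagger-M)}\prod_j\Delta_{q_j}(\sigma),\tag{9}$$

where $\sigma$ runs over complex $k\times k$ matrices and

$$\Delta_q(\sigma)=\det\begin{pmatrix}\sigma&q\mu B\\ q\mu B&\sigma^\dagger\end{pmatrix}=\det(\sigma^\dagger B\sigma B-q^2\mu^2).$$

Identities of this kind are standard [3, 4]. The following proof is a variant of the diffusion method [13].

Consider the determinant of the matrix with diagonal blocks $1\otimes M$ and off-diagonal blocks $\mu Q\otimes B$, and label the blocks by $R,L$. Adding $iW\otimes1$ and $iW^\dagger\otimes1$ to the off-diagonal blocks gives the product on the left of (9). Adding instead $1\otimes\sigma$ and $1\otimes\sigma^\dagger$ to the diagonal blocks gives a product over $j$. Let $\sigma$ also be Gaussian with variance $1/n$. The two averages then act on the determinant as $e^{L_1/n}$ and $e^{L_2/n}$, where

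$$L_1=-\sum_{i,j,f,g}\partial^{RL}_{if,jf}\,\partial^{LR}_{jg,ig},\qquad L_2=\sum_{i,j,f,g}\partial^{RR}_{if,ig}\,\partial^{LL}_{jg,jf},$$

and $\partial_{a,b}$ is the derivative with respect to the entry $(a,b)$.

A determinant changes sign when two columns are exchanged, so $\partial_{a,b}\partial_{c,d}\det=-\partial_{a,d}\partial_{c,b}\det$. Hence $L_1\det=L_2\det$. Since $L_1$ and $L_2$ commute, the two averages agree. The translation $\sigma\to\sigma-M$ gives (9) for real $M$, and both sides are entire in the $m_f$.

### 4.1 Unquenched partition function

For $m,\mu>0$ and $N_f\ge1$, equation (9) reads

$$Z=(n/\pi)^{N_f^2}\int d\sigma\;{\det}^n(\sigma^\dagger\sigma-\mu^2)\,e^{-n\|\sigma-m\|^2},\tag{10}$$

with $\|A\|^2={\rm Tr}A^\dagger A$. Let $s_f$ be the singular values of $\sigma$. Then ${\rm Re\,Tr}\,\sigma\le\sum s_f$, with equality only for $\sigma\ge0$. So the modulus of the integrand is at most $\exp\big(n\sum_f\phi(s_f)\big)$, where

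$$\phi(y)=\log|y^2-\mu^2|-(y-m)^2 .$$

This function is strictly concave on $[0,\mu)$ and on $(\mu,\infty)$, and $\phi'(0)>0$. It therefore has one maximum $y_r\in(0,\mu)$ and one maximum $y_b>\mu$. Both solve the cubic equation

$$(y-m)(y^2-\mu^2)=y.\tag{11}$$

As $\mu$ increases, the first interval grows and $\phi$ increases on it, while the second shrinks and $\phi$ decreases on it. Hence $\phi(y_b)-\phi(y_r)$ decreases strictly and continuously, from $+\infty$ to $-\infty$. Call its zero $\mu_c(m)$. From now on $y=y_b$ for $\mu<\mu_c(m)$ and $y=y_r$ for $\mu>\mu_c(m)$.

For $\mu\ne\mu_c(m)$, the modulus of the integrand in (10) has the single global maximum $\sigma=y\cdot1$, near which the integrand has constant sign. Thus $|Z|=e^{nN_f\phi(y)+o(n)}$. Differentiating (10) under the integral sign and applying Laplace's method to (3) gives

$$G(m)\to y-m,\qquad n_q\to-\frac{\mu}{y^2-\mu^2}.\tag{12}$$

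Both limits jump at $\mu_c(m)$, because $y_r<\mu<y_b$.

The definitions extend continuously to $m=0$, where $y_r=0$ and $y_b=\sqrt{1+\mu^2}$. The transition is then at $1+\mu^2+\log\mu^2=0$, that is, $\mu_c(0)=0.527\ldots$ In the chiral limit the condensate jumps there from $\sqrt{1+\mu^2}$ to $0$, and the density from $-\mu$ to $1/\mu$.

### 4.2 Yang–Lee zeros

For one flavor, $m=0$ and complex $\mu$, we expand (9) and use $\langle|\sigma|^{2j}\rangle=j!/n^j$. This gives

$$Z=\sum_{j=0}^nc_j(-\mu^2)^j=c_0e^{-n\mu^2}-\sum_{j>n}c_j(-\mu^2)^j,\qquad c_j=\frac{n!\,n^{j-n}}{j!}.$$

We follow Szegő's treatment of the truncated exponential [14]. We have $c_j\le1$, and $c_{n+l}\to1$ for each fixed integer $l$. Dominated convergence applies to the first sum for $|\mu|>1$ and to the second for $|\mu|<1$. Locally uniformly for $|\mu|\ne1$,

$$Z=\mathbf 1_{|\mu|<1}\,c_0e^{-n\mu^2}+(-\mu^2)^n\Big[\frac{\mu^2}{1+\mu^2}+o(1)\Big],\qquad c_0=e^{-n+o(n)}.\tag{13}$$

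One term dominates, which excludes zeros, except on the curve

$${\rm Re}\,[1+\mu^2+\log\mu^2]=0,\qquad|\mu|<1.\tag{14}$$

Conversely, suppose a small disc around a point of (14) were free of zeros for infinitely many $n$. By Harnack's theorem the limit of $n^{-1}\log|Z|$ would be harmonic there. But by (13) it is the maximum of two harmonic functions that cross in the disc. This completes the proof of (B).

## 5. The unquenched resolvent for $z\ne m$

We now consider (1) with one flavor and $\mu>0$. The quenched eigenvalue domain of [3] meets the nonnegative real axis in

$$I=\{x\ge0:\ \mu^2(1-2\mu^2+2x^2)^2<\mu^2-x^2\}.\tag{15}$$

We use only this inequality, not its interpretation. Let $m\in I$ and $\mu\ne\mu_c(m)$, with $\mu<\mu_c(0)$ if $m=0$. By section 4, $|Z|=e^{n\phi(y)+o(n)}$.

We express the spectral density through a partition function with masses $z,m,\bar z$, as is done for the two-matrix model in [11]. For real $z$ and odd $n$ its dominant contributions turn out to have one sign. A single trial point then gives a lower bound.

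### 5.1 The spectral density

We use the Kac–Rice formula for the zeros of $(z,\psi)\mapsto(D-z)\psi$; see [15, Theorems 6.2 and 6.4] and, for this form, [16, Theorem 1.1]. Let $D$ be a Gaussian matrix with almost surely simple eigenvalues. Suppose $D\psi$ has a density $p_\psi$ for all $\psi$ in an open set of unit vectors of full measure, which contains the eigenvectors with eigenvalues in ${\rm supp}\,\chi$. Then, for polynomial $h$,

$$\Big\langle h(D)\sum_k\chi(\xi_k)\Big\rangle=\frac{\pi^{N-1}}{(N-1)!}\int d^2z\,\chi(z)\int d\psi\;p_\psi(z\psi)\,\Big\langle h(D)\,|\partial_z\det(z-D)|^2\,\Big|\,D\psi=z\psi\Big\rangle,\tag{16}$$

where $d\psi$ is the uniform probability measure on the unit sphere.

Take $n\ge3$, $h=\det(m-D)$, and $\chi$ supported away from $0$. To make $p_\psi$ exist, replace the blocks of (1) by $X=iW+\mu+\epsilon H$ and $Y=iW^\dagger+\mu+\epsilon H^\dagger$, where $H$ is an independent copy of $W$. The left side of (16) is continuous as $\epsilon\to0$.

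For $z\neq0$ both halves of an eigenvector are nonzero, so we write $\psi=(\sqrt p\,u,\sqrt{1-p}\,v)$. The unit vectors $u,v$ are independent and uniform, and $p$ has the Beta$(n,n)$ law. The overlap $c=u^\dagger v$ has density $\frac{n-1}\pi(1-|c|^2)_+^{n-2}$. With $e^{2r}=p/(1-p)$, the condition $D\psi=z\psi$ becomes

$$Xv=tu,\qquad Yu=sv,\qquad t=ze^r,\quad s=ze^{-r}.$$

Passing from the density of $D\psi$ to that of $(Xv,Yu)$ gives a factor $[p(1-p)]^{-n}$. Combined with the law of $p$ and the prefactor in (16), it yields the measure $2\pi^{2n-1}dr/(n-1)!^2$.

Write $X$ and $Y^\dagger$ using an orthonormal basis that starts with $u$ for the rows, and one that starts with $v$ for the columns. Both matrices then have mean $\mu U$, where $U$ is unitary and $U_{11}=c$. The condition fixes only the first column of $X$ and the first row of $Y^\dagger$. There are three independent groups of entries to consider.

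1. The $2n-2$ fixed entries off the corner vanish. As $\epsilon\to0$ their density tends to $(n/\pi)^{2n-2}e^{-2n\mu^2(1-|c|^2)}$.

2. The corner entries require $iW_{11}=(t-\bar s)/2$ and $\epsilon H_{11}=(t+\bar s)/2-\mu c$. Their density is $\frac n{4\pi}e^{-n|t-\bar s|^2/4}$ times a Gaussian approximation to $\delta^2\big(\frac{t+\bar s}2-\mu c\big)$.

3. The lower right blocks are unaffected. The lower right block of $U$ has singular values $|c|,1,\dots,1$, and we choose the bases to make it diagonal.

As $\epsilon\to0$, the delta function gives a factor $\mu^{-2}$ and sets $|c|$ equal to

$$q=|ze^r+\bar ze^{-r}|/2\mu .$$

The limit may be taken under the integrals, because $|t-\bar s|^2/4=\mu^2q^2-{\rm Re}\,z^2\ge|z|^2\sinh^2r$.

The characteristic polynomial factorizes as $\det(\zeta-D)=(\zeta^2-z^2)\det(\zeta-D')$. Here $D'$ has the form (1) with blocks of size $n-1$, variance $1/n$, and $\mu$ replaced by $\mu\,{\rm diag}(q,1,\dots,1)$. The conditional average in (16) is therefore

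$$4|z|^2(m^2-z^2)\,\big\langle\det(m-D')\,|\det(z-D')|^2\big\rangle .$$

Complex conjugation of $\det(z-D')$ replaces $(z,\mu)$ by $(\bar z,-\mu)$. So (9) applies with $M={\rm diag}(z,m,\bar z)$ and $B={\rm diag}(1,1,-1)$. We conclude that the left side of (16), for the model (1), equals $\int\chi R\,d^2z$, with

$$R(z)=C_n|z|^2(m^2-z^2)\int dr\,d\sigma\;\Delta_q\,\big[(1-q^2)_+\Delta_1\big]^{n-2}e^{-n[2\mu^2-\mu^2q^2-{\rm Re}\,z^2+{\rm Tr}(\sigma-M)(\sigma^\dagger-M)]}\tag{17}$$

and

$$C_n=\frac{2(n-1)n^{2n-1}}{\pi\mu^2(n-1)!^2}\Big(\frac n\pi\Big)^9=e^{2n+o(n)}.$$

### 5.2 Absence of cancellations on the real axis

Let $x\in(0,\mu)$, $x\ne m$, satisfy

$$(\mu^2-x^2)\max(m,x)^2<4x^2.\tag{18}$$

At $z=x$ the matrix $M$ is real and $q=(x/\mu)\cosh r$. Moreover $\Delta_q=-\det K_q$ is real, since $K_q=\sigma^\dagger B\sigma-q^2\mu^2B$ is Hermitean. The exponential rate of the integrand in (17), including $C_n$, is

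$$S(r,\sigma)=2-2\mu^2+\mu^2q^2+x^2+\log(1-q^2)+\log|\Delta_1|-\|\sigma-M\|^2 .$$

We claim that $\Delta_q/\Delta_1>0$ at every global maximum of $S$. Stationarity in $\sigma^\dagger$ gives $\sigma-M=B\sigma K_1^{-1}$. Since $K_q=q^2K_1+(1-q^2)\sigma^\dagger B\sigma$, it follows that

$$\Delta_q/\Delta_1=\det\big[q^2+(1-q^2)\,\sigma^\dagger(\sigma-M)\big].$$

The Hermitean part of $\sigma^\dagger(\sigma-M)$ is $(\sigma-M/2)^\dagger(\sigma-M/2)-M^2/4$. By (18), the matrix in brackets therefore has positive definite Hermitean part for all $q\in[x/\mu,1]$, with $\sigma$ held fixed. Its determinant is real and nonzero on this interval, and equals $1$ at $q=1$. This proves the claim.

Let $n$ be odd. Then $\Delta_q\Delta_1^{n-2}=(\Delta_q/\Delta_1)|\Delta_1|^{n-1}$, so the integrand at $z=x$ is positive on a fixed compact neighborhood of the global maxima. For $|z-x|\le n^{-2}$ it changes there by a factor $1+O(1/n)$. The complement remains exponentially negligible, because $e^S$ changes uniformly little with $z$, the variable $r$ stays bounded, and the decay in $\sigma$ is Gaussian. Hence, uniformly in this disc,

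$$R(z)=R(x)(1+o(1)),\qquad|R(x)|=e^{n\max S+o(n)} .$$

Inserting $\chi(z)=(1-n^2|z-x|)_+$ in (4), we obtain

$$\int_{|z-x|<n^{-2}}|G(z)|\,d^2z\ \ge\ e^{n[\max S-\phi(y)]-o(n)}.\tag{19}$$

### 5.3 The rate of divergence

Our trial point mixes the sea quark with the conjugate valence quark, as in the kaon condensed phase of [11, 12]. The mixing is given by the saddle point of [3]. Put

$$g=\mu^2-m^2,\qquad a=\frac m{2g},\qquad b^2=\frac{\mu^2}g-\mu^2-a^2=\frac{g-\mu^2(1-2g)^2}{4g^2}.$$

The assumption $m\in I$ says that $b^2>0$, and it implies $0<g<1$. Take

$$r=0,\qquad\sigma=\begin{pmatrix}y&0&0\\0&a&b\\0&-b&a\end{pmatrix}.$$

Then

$$|\Delta_1|=|y^2-\mu^2|\,\big[(a^2+b^2+\mu^2)^2-4\mu^2a^2\big]=|y^2-\mu^2|\,\mu^2/g,$$

$$\|\sigma-M\|^2=(y-x)^2+(a-m)^2+(a-x)^2+2b^2 .$$

Substitution gives $S=\phi(y)+\Lambda(x)$, with

$$\Lambda(x)=2(y+a)(x-m)+\log\frac{\mu^2-x^2}{\mu^2-m^2}.$$

By (19), every $x\in(0,\mu)\setminus\{m\}$ that satisfies (18) obeys

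$$\int_{|z-x|<n^{-2}}|G(z)|\,d^2z\ \ge\ e^{n\Lambda(x)-o(n)}\qquad(n\to\infty,\ n\text{ odd}).\tag{20}$$

It remains to find $x$ with $\Lambda(x)>0$. Condition (18) holds for all positive $x$ near $m$, because $g<1$. We also have

$$\Lambda(m)=0,\qquad\Lambda'(m)=2(y-a).$$

For $m=0$ we have $y=\sqrt{1+\mu^2}$ and $a=0$. For $m>0$, the two expressions for $b^2$ give

$$(a-m)(a^2-\mu^2)=a\,[1-(1+2g)b^2]\neq a,$$

so $a$ does not solve (11). In both cases $y\ne a$. Thus $\Lambda>0$ on an open interval with endpoint $m$, which lies to the right of $0$ when $m=0$. This proves (C).

For $m=0$, the mass simulated in [4], the conclusion holds at every $x\in I\setminus\{0\}$. Condition (18) is then automatic. With $\kappa=(1-x^2/\mu^2)^{1/2}$, the inequality in (15) implies $\mu^2>(1-\kappa)/2\kappa^2$. Hence

$$x^2=\mu^2(1-\kappa^2)>(1-\kappa)^2/\kappa\ge\log^2\kappa,$$

and $\Lambda(x)>2x+2\log\kappa>0$. For small $\mu$ the maximum of $\Lambda$ is $\mu^2+O(\mu^4)$, which matches the enhancement $e^{n\mu^2}$ estimated in [4].

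## 6. Conclusions

In the Gibbs model the whole effect of one fermion determinant is contained in the identity (7). Inside the ellipse of eigenvalues the quenched resolvent vanishes, leaving $G(z)=P'(z)/(NP(m))$. The numerator and denominator grow at the same exponential rate when $z=m$, and the resolvent diverges when the numerator grows faster.

In the random matrix model, the limit at $z=m>0$ follows from maximizing a function of one real variable. For $z\neq m$, the slope $\Lambda'(m)$ of our growth rate is twice the difference between the unquenched condensate $y-m$ and the quenched condensate $a-m$ of [3]. The divergence near $m$ is thus a consequence of the failure of quenching at $m$. The bound (20) rules out convergence of $G$ both locally uniformly and in the local $L^1$ norm. It does not establish divergence at an individual point $z$, nor along even $n$.
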